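# Gaussian mixtures with no tradeoff between standard and robust risk

Claude

*Autonomous unpublished manuscript*

## Abstract

For two balanced spherical Gaussian classes, the Bayes classifier is also optimal against an $\ell_2$ adversary. We ask for which mixtures, with any number of classes, this remains true at small radii. We give a complete answer when the means span at most four or at least nine dimensions, and in every dimension when there are at most 15 classes. The answer is not governed by symmetry. For means $\pm\lambda e_1,\dots,\pm\lambda e_m$, there is a tradeoff when $m=2,3$ and none when $m\ge4$, up to a radius independent of the dimension and the noise level. From dimension nine on, the only configurations without a tradeoff are regular simplices, simplex bipyramids, and subsets of a cross-polytope with at least four antipodal pairs. Dimension eight has a further example with 241 classes, built from $E_8$. The proofs turn calibrations of soap films into exact optimality certificates at positive radius.

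## 1 Introduction

A classifier $\hat y$ can be judged by its standard risk or by its robust risk,
$$R_{\rm std}(\hat y)=\Pr\{\hat y(x)\ne y\},\qquad R_{\rm rob}(\hat y,\varepsilon)=\Pr\{\exists\,\delta:\ \|\delta\|_2\le\varepsilon,\ \hat y(x+\delta)\ne y\}.$$
We say that there is a *tradeoff at radius $\varepsilon$* if no classifier minimizes both. Such a tradeoff is a property of the data distribution, so no choice of model or training method can remove it.

Dobriban, Hassani, Hong and Robey [1] showed that for two spherical Gaussian classes, the tradeoff is caused exactly by class imbalance. They conjectured that it is also absent for balanced means at the vertices of an equilateral triangle, or of any regular polygon [1, Appendix D]. Behind these conjectures lies a general question: *which Gaussian mixtures have no tradeoff?*

With many classes, the junctions where decision regions meet become decisive. Robustness penalizes the area of the decision boundary, so each junction must resemble an area-minimizing soap film. This is only an asymptotic necessary condition. To prove that there is no tradeoff, one must rule out every competitor at a fixed $\varepsilon>0$, including those that vary on the scale of $\varepsilon$.

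**Contributions.**

1. We find an optimal robust classifier for cross-polytope means in every dimension $m\ge4$, for all radii up to a quarter of the minimum distance between means (Theorem 4.1).
2. We characterize the mixtures with no tradeoff at small radii by the shapes of their Delaunay cells (Theorem 5.1). The only undecided mixtures span five to eight dimensions and contain one of three specific polytopes.
3. We turn this criterion into an explicit list (Corollary 5.2). As special cases, the triangle conjecture of [1] holds for radii below half the side length, and the polygon conjecture fails for every polygon with at least four vertices.

Sections 2 and 3 give related work and notation. Section 4 treats cross-polytopes, and Section 5 treats general means. The appendices contain the polytope geometry.

## 2 Related work

**Two Gaussian classes.** Optimal robust classifiers were found in [1–4]. The arguments of [2–4] translate each class and compare with a non-robust problem. We also use translations, but they do not suffice for cross-polytopes.

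**Multi-class lower bounds.** Randomized classifiers are treated through multimarginal optimal transport in [5]. For discrete data, [6] identifies deterministic classifiers with independent sets in a conflict graph and discusses clique constraints. Our Lemma 4.2 is a continuous form of the clique bound. The work here lies in constructing clique covers that are exactly tight.

**Perimeter-based analyses.** For two classes, [7] expresses the robust risk through a nonlocal perimeter, [8] derives first-order conditions, and [9] proves sharp rates of convergence to the Bayes classifier. We study exact optimality with many classes.

**Soap films.** Taylor [10] classified the minimizing cones in $\mathbb R^3$. Lawlor and Morgan [11] proved that simplex cones are minimizing, and Brakke [12] proved that hypercube cones are minimizing from dimension four on. This is the source of our threshold $m=4$. Our vector fields are modeled on Brakke's, and our competitors in dimensions two and three are versions of classical ones. Valfells [13] classified piecewise linear minimizing cones in $\mathbb R^4$, and Sullivan [14] related polyhedral soap films to polytopes with regular simplex facets. These works concern area, and do not give optimality at a positive radius or with Gaussian weights. Our use of root lattices is in the spirit of [15].

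## 3 Notations and preliminaries

We consider $k\ge2$ classes with distinct means:
$$x\mid y=i\sim\mathcal N(\mu_i,\sigma^2I_p),\qquad \Pr(y=i)=\pi_i .$$
By scaling we take $\sigma=1$. We write $\phi$ for the standard normal density, $|\cdot|$ for the Euclidean norm, and $d$ for the dimension of the affine hull of the means. The mixture is *balanced* if all $\pi_i$ are equal. We assume that each decision region of the Bayes classifier $\hat y_{\rm Bay}$ has nonempty interior. This is automatic in the balanced case, where $\hat y_{\rm Bay}$ picks the nearest mean.

Classifiers are deterministic and Borel. Let $A_i(\hat y)$ be the set of $x$ such that $\hat y=i$ on the closed $\varepsilon$-ball about $x$. These sets are coanalytic, hence Lebesgue measurable. Points in different $A_i$ are more than $2\varepsilon$ apart, and
$$1-R_{\rm rob}(\hat y,\varepsilon)=\sum_i\pi_i\int_{A_i}\phi(x-\mu_i)\,dx .$$
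A minimizer of $R_{\rm std}$ equals $\hat y_{\rm Bay}$ almost everywhere, so its sets $A_i$ lie in those of $\hat y_{\rm Bay}$ up to null sets. Thus there is no tradeoff exactly when $\hat y_{\rm Bay}$ minimizes $R_{\rm rob}$.

A *Delaunay face* is the convex hull of the means nearest to some point. These faces are inscribed in spheres and subdivide the convex hull of the means. Those of dimension $d$ are the *cells*.

**Definition 3.1.** A polytope is *admissible* if it is similar to the convex hull of a subset of $\{\pm e_1,\pm e_2,\dots\}$ containing exactly $m$ antipodal pairs, where $m=0$ or $m\ge4$.

For $m=0$ this is a regular simplex. For $m\ge4$ the paired vertices span a face, which we call the *cross face*. Any two vertices are either adjacent or antipodal.

## 4 Optimal $\ell_2$ robust classifiers for cross-polytope means

### 4.1 Optimality of the nearest-mean classifier

**Theorem 4.1.** *Consider a balanced mixture whose means form a subset of $\{\pm\lambda e_i\}$ with $m$ antipodal pairs, and let $D=\sqrt2\lambda$. Suppose that $m=0$ and $\varepsilon<D/2$, or that $m\ge4$ and $\varepsilon\le D/4$. Then $\hat y_{\rm Bay}$ minimizes the robust risk over all classifiers. The minimum is the Bayes risk for the means $(1-2\varepsilon/D)\mu_i$.*

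**The dimension threshold is sharp.** For $m=2,3$, Lemmas 5.4 and 5.5 give a tradeoff at every small radius.

**The radius is sharp up to a factor of two.** At $\varepsilon=D/2$ the robust accuracy of $\hat y_{\rm Bay}$ is $1/k$. Separating one antipodal pair and ignoring the other classes does strictly better.

### 4.2 Proof of Theorem 4.1

Put $v_i=(2\varepsilon/D)\mu_i$ and $\nu_i=\mu_i-v_i$, and define
$$q(z)=\max_i\phi(z-\nu_i),\qquad g_i(z)=\log\frac{q(z)}{\phi(z-\nu_i)}\ge0 .$$
Along each Delaunay edge, $v_i-v_j$ has length $2\varepsilon$ and the direction of $\mu_i-\mu_j$. Comparing the defining half-spaces shows that $A_i(\hat y_{\rm Bay})$ is the Voronoi cell of $\nu_i$ translated by $v_i$, up to a null set. Hence
$$1-R_{\rm rob}(\hat y_{\rm Bay},\varepsilon)=\frac1k\int q. \tag{1}$$
We show that no classifier exceeds this accuracy.

#### 4.2.1 A certificate

A *chart* is a locally Lipschitz map $T$ from an open subset of $\mathbb R^p$ to $\mathbb R^p$ whose image has full measure and which satisfies $|\det DT|\le1$ almost everywhere.

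**Lemma 4.2.** *In a balanced mixture, give each class $i$ finitely many charts $T$ and Borel weights $w_{i,T}\ge0$ with $\sum_Tw_{i,T}\equiv1$. Say that $i$ uses $T$ at $z$ if $Tz$ is defined and $w_{i,T}(Tz)>0$. Suppose that at every $z$:*

1. *charts $T,T'$ used by different classes satisfy $|Tz-T'z|\le2\varepsilon$;*
2. *for each $i$, $\ \sum_Tw_{i,T}(Tz)\,\phi(Tz-\mu_i)\le q(z)$, where the sum is over the charts used by $i$.*

*Then every classifier has robust accuracy at most $k^{-1}\int q$.*

*Proof.* Take compact sets $K_i\subset A_i$. Let $E_i$ be the set of $z$ at which $i$ uses a chart with $Tz\in K_i$. The $E_i$ are disjoint by condition 1. The area formula and condition 2 give
$$\int_{K_i}\phi(x-\mu_i)\,dx\le\sum_T\int_{T^{-1}K_i}w_{i,T}(Tz)\,\phi(Tz-\mu_i)\,dz\le\int_{E_i}q .$$
Sum over $i$ and use inner regularity. ∎

For $m=0$, the translations $z\mapsto z+v_i$ satisfy both conditions, which proves that case. For antipodal classes they violate condition 1, so we bend them.

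#### 4.2.2 Curved charts

Let $m\ge4$, $n=m-1$ and $\kappa=\pi/(4n)$. For $z\in\mathbb R^m\setminus\{0\}$, write $h=\|z\|_\infty$ and $u=z/h$. For $e\in\{\pm e_1,\dots,\pm e_m\}$, set
$$\theta_e=\frac\pi4(1-u\cdot e)\in\Big[0,\frac\pi2\Big],\qquad V_e(z)=\cos\theta_e\;e-\kappa\sin\theta_e\;u .$$

**Lemma 4.3.** *Let $0<a\le\lambda'$ and $W_e=a(V_e-e)$.*

1. *For all $e,e'$, we have $|V_e|\le1$ and $|V_e-V_{e'}|\le\sqrt2$. If $e'\ne-e$, then also $|V_e-e'|\le\sqrt2$.*
2. *The map $z\mapsto z+aV_e(z)$ on $\{z\ne0:h>a\kappa\sin\theta_e\}$ is a chart.*
3. *$-W_e(z)\cdot(z-\lambda'e)\le\frac56\lambda'(h-z\cdot e)$.*

*Proof.* Write $v=u\cdot e$, $t=1-v$, $\theta=\theta_e$, $C=\cos\theta$ and $S=\sin\theta$. Since $|u|^2\le n+v^2$,
$$\kappa|u|^2\le\frac\pi4\Big(1+\frac{v^2}3\Big). \tag{2}$$

*Part 1.* The key inequality is
$$2\kappa(1-vC)+\kappa^2S|u|^2\le S. \tag{3}$$
It is trivial for $\theta=0$. Otherwise, use
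$$\frac{1-vC}S=\tan\frac\theta2+\frac4\pi\,\theta\cot\theta,\qquad\tan\frac\theta2\le\frac t2,\qquad\theta\cot\theta\le1-\frac{\theta^2}3 .$$
Together with (2), these give
$$\frac{1-vC}S+\frac{\kappa|u|^2}2\le\frac4\pi+\frac\pi6+\Big(\frac12-\frac\pi{12}\Big)t-\frac{\pi t^2}{24}\le\frac{11}{2\pi}+\frac{5\pi}{24}-\frac12 .$$
The right side is less than $1.906$, whereas $1/(2\kappa)\ge6/\pi>1.909$. This proves (3).

By (3), $|V_e|^2+2\kappa S\le1$. This gives $|V_e|\le1$, and $|V_e-e'|^2\le2$ for $e'\perp e$. For $e'=e$, use $V_e\cdot e=C-\kappa vS\ge0$, which holds because $C\ge S$ when $v\ge0$.

Next let $e'\perp e$, and mark its quantities with primes. By symmetry assume $v'\ge v$, so that $S'\le S$. Then (3) gives
$$|V_{e'}-V_e|^2=C'^2+C^2+(S-S')\big[2\kappa(v'C'-vC)+\kappa^2(S-S')|u|^2\big]\le C'^2+C^2+S^2\le2 .$$
For $e'=-e$, assume $v\ge0$ and put $\psi=\pi v/4$. Then $V_e-V_{-e}=\sqrt2(\cos\psi\,e+\kappa\sin\psi\,u)$. Since $v\cos\psi\le\frac4\pi\sin\psi$,
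$$\tfrac12|V_e-V_{-e}|^2\le\cos^2\psi+\Big(\frac2n+\kappa^2m\Big)\sin^2\psi\le\cos^2\psi+\Big(\frac23+\frac{\pi^2}{36}\Big)\sin^2\psi\le1 .$$

*Part 2.* The map sends $hu$ to $ru+aCe$, where $r=h-a\kappa S>0$. Given $x\notin\mathbb Re$, the intermediate value theorem gives $\tau\in[0,a]$ with $\tau=a\cos\theta_e(x-\tau e)$. Write $x-\tau e=ru$ with $\|u\|_\infty=1$. Then $(r+a\kappa S)u$ maps to $x$, so the image has full measure.

On the cones $u\cdot e=\pm1$, the Jacobian is $(r/h)^n\le1$. On a cone $u\cdot e'=1$ with $e'\perp e$, use $h$ and the free entries of $u$ as coordinates. Since $\frac{d}{dv}(aC)=n(h-r)$, the Jacobian is
$$\frac{r^{n-1}\,\big(r+n(h-r)\big)}{h^n}.$$
The $n$ factors in the numerator have arithmetic mean $h$, so this is at most 1.

*Part 3.* The left side equals
$$ah\big[(1-C)v+\kappa S|u|^2\big]-a\lambda'\big[1-C+\kappa Sv\big].$$
The second bracket is nonnegative, since $v<0$ implies $(1-C)/S\ge\tan(\pi/8)>\kappa$. By (2), $S\le\theta$ and $1-C\le\theta^2/2$, the first bracket is at most
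$$\frac{\pi^2t}{16}\Big(1+\frac{v^2}3+\frac{t\,v_+}2\Big)\le\frac{\pi^2t}{12}\le\frac{5t}6 .$$
Finally, $aht\le\lambda'(h-z\cdot e)$. ∎

#### 4.2.3 Applying the certificate

Take $a=\sqrt2\varepsilon$ and $\lambda'=\lambda-a$. The assumption $\varepsilon\le D/4$ says that $a\le\lambda'$. Let $z^Q$ be the projection of $z$ onto the span of the cross face $Q$. Give an unpaired class the translation $z+v_i$, and give a paired class with mean $\lambda e$ the chart
$$T_{i,Q}(z)=z+v_i+W_e(z^Q). \tag{4}$$
Condition 1 of Lemma 4.2 follows from Lemma 4.3(1), because unpaired directions are orthogonal to $Q$. Since $g_i(z)\ge\lambda'(\|z^Q\|_\infty-z^Q\cdot e)$, Lemma 4.3(3) gives
$$\phi(T_{i,Q}z-\mu_i)\le q(z)\,e^{-g_i(z)/6}. \tag{5}$$
So condition 2 holds, and the theorem follows from (1). ∎

## 5 Tradeoffs for general means

### 5.1 A classification of the mixtures with no tradeoff

By the *Gosset polytopes* we mean the five-dimensional demicube $1_{21}$ and the polytopes $2_{21}$ and $3_{21}$. They have 16, 27 and 56 vertices.

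**Theorem 5.1 (Classification).**

*(a) If the mixture is balanced and every Delaunay cell is admissible, then there is no tradeoff at any sufficiently small radius.*

*(b) Otherwise there is a tradeoff at every sufficiently small positive radius, except possibly when the mixture is balanced, $5\le d\le8$, and some Delaunay face is similar to a Gosset polytope.*

In particular, the condition in (a) is necessary and sufficient if $d\le4$, if $d\ge9$, or if $k\le15$.

**Corollary 5.2 (Explicit list).** *For $d\ne8$, the sets of means satisfying the condition in (a) are exactly:*

- *for $d=1$, all sets;*
- *for $d=2$, the points of an equilateral triangular lattice in a convex union of its triangles;*
- *for $d\ge3$, the vertices of one admissible polytope, or of two regular simplices sharing a facet.*

*For $d=8$, the last family also satisfies the condition, and so do the 240 roots of $E_8$ together with the origin.*

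**Symmetry is not enough.** Balanced means at the vertices of a square, an octahedron, or any regular polygon other than the triangle have a tradeoff. So do the 240 roots of $E_8$ alone. In that case, adding one class at the origin removes it.

### 5.2 Proof of Theorem 5.1(a)

Different cells call for different charts, and distant classes are not compatible with one another. We handle both problems with a partition of unity. Constants $C$ below do not depend on $z$ or on small $\varepsilon$.

If $d\ge2$, all Delaunay edges have a common length $D$, and we take $v_i=(2\varepsilon/D)\mu_i$. If $d=1$, we order the means along a unit vector $e$ and take $v_i=2\varepsilon ie$. Define $\nu_i$, $q$ and the *gaps* $g_i$ as before. In both cases (1) holds, the gaps are $C$-Lipschitz, and $v_j-v_i$ is an $O(\varepsilon)$ multiple of $\nu_j-\nu_i$.

There is $\eta>0$, independent of small $\varepsilon$, such that for every $z$,
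$$\{i:g_i(z)\le9\eta\}\ \text{ lies in one Delaunay cell.} \tag{6}$$
Indeed, if a set $I$ lies in no cell, then $\max_{i\in I}g_i$ is positive, convex and piecewise affine, so it has a positive minimum. For $d\ge2$, this minimum depends on $\varepsilon$ only through the factor $(1-2\varepsilon/D)^2$. For $d=1$, use $\max(g_i,g_j)\ge\frac12|\nu_l-\nu_i||\nu_j-\nu_l|$ for $i<l<j$.

#### 5.2.1 Charts and weights

Let $T_{j,0}z=z+v_j$. For each cross face $Q\ni j$, define $T_{j,Q}$ by (4), measuring $z^Q$ from the center of $\{\nu_l:l\in Q\}$. Here $a=\sqrt2\varepsilon$ and $\lambda'=D/\sqrt2-a$. Write $j_Q$ for the antipode of $j$ in $Q$. A cell containing $j$ and $j_Q$ has $Q$ as its cross face, because their midpoint lies in the relative interior of $Q$.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to 1 up to $\eta$ and to 0 from $2\eta$ on. Put
$$\psi_j=\chi(g_j),\qquad\omega_{j,Q}=\chi(g_{j_Q}-3\eta),\qquad\omega_{j,0}=1-\sum_{Q\ni j}\omega_{j,Q}.$$
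By (6), at most one $\omega_{j,Q}$ is nonzero where $\psi_j>0$. Class $i$ gives the chart $T_{j,\alpha}$ the weight
$$\Big(\psi_i\,1_{\{i=j\}}+(1-\psi_i)\frac{\psi_j}{\sum_l\psi_l}\Big)\,\omega_{j,\alpha}.$$
Since $\sum_l\psi_l\ge1$, these weights are $C$-Lipschitz. They are nonnegative and sum to 1.

Call $(j,\alpha)$ *active* at $z$ if some class uses $T_{j,\alpha}$ there. Charts move points by $O(\varepsilon)$, and so change gaps by less than $\eta/2$. Therefore, at $z$:

- if $(j,\alpha)$ is active, then $g_j<3\eta$;
- if $(j,0)$ is active, then $g_{j_Q}>3\eta$ for every $Q\ni j$;
- if $(j,Q)$ is active, then $g_{j_Q}<6\eta$.

In the last case all vertices of $Q$ have gaps below $9\eta$, since $g_l+g_{l_Q}$ does not depend on $l\in Q$.

#### 5.2.2 Checking the certificate

By (6), the vertices $j$ and faces $Q$ of all active charts lie in one cell. If $(j,0)$ is active, no chart of an antipode of $j$ is active. Lemma 4.3(1) now gives condition 1 of Lemma 4.2. For condition 2, fix $i$ and $z$.

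*Case 1: $g_i\ge\eta/2$.* For an active chart, $T_{j,\alpha}z-\mu_i=z-\nu_i+s$. Here $s=v_j-v_i+W$, with $W=0$ or $W=W_e(z^Q)$. We have
$$(\nu_j-\nu_i)\cdot(z-\nu_i)=g_i-g_j+\tfrac12|\nu_j-\nu_i|^2 .$$
If $\alpha=Q$, then $W$ is parallel to $Q$, and $z^Q$ is bounded because the gaps on $Q$ are bounded. Hence $|s\cdot(z-\nu_i)|\le C\varepsilon(1+g_i)$. The weights at the points $T_{j,\alpha}z$ sum to at most $1+C\varepsilon$. For small $\varepsilon$, the sum in condition 2 is therefore at most
$$(1+C\varepsilon)\,e^{-g_i+C\varepsilon(1+g_i)}\,q\le q .$$

*Case 2: $g_i<\eta/2$.* Now $\psi_i=1$ at every image of $z$. So class $i$ can use only $T_{i,0}$ and at most one $T_{i,Q}$, and both satisfy (5). If it uses only one of them, we are done.

If it uses both, their weights sum to at most $1+C|W_e|$. Also $2\lambda'z^Q\cdot e=g_{i_Q}-g_i>2\eta$. In the notation of Lemma 4.3, this gives $g_i\ge\lambda'ht\ge\eta t$. Thus $|W_e|\le C\varepsilon t\le C\varepsilon g_i$, and the sum is at most $(1+C\varepsilon g_i)e^{-g_i/6}q\le q$.

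Lemma 4.2 and (1) complete the proof. ∎

### 5.3 Proof of Theorem 5.1(b)

Write $f_i=\pi_i\phi(\cdot-\mu_i)$.

**Lemma 5.3.** *An imbalanced mixture has a tradeoff at every small positive radius.*

*Proof.* Two classes with $\pi_i\ne\pi_j$ have Bayes regions sharing a facet. Near a generic point of that facet, use orthonormal coordinates $(u,r)$ with class $i$ on $r<0$ and class $j$ on $r>0$. Let $r_i,r_j$ be the $r$-coordinates of the two means. Then $\pi_ie^{-r_i^2/2}=\pi_je^{-r_j^2/2}$, so $r_i+r_j\ne0$.

Fix a small $\varepsilon$, and move the interface to $r=\delta\psi(u)$ for a smooth bump $\psi\ge0$. The robust accuracy changes by
$$\delta\int\psi(u)\,[f_i(u,-\varepsilon)-f_j(u,\varepsilon)]\,du+O(\delta^2).$$
The ratio of the two densities here is $e^{-\varepsilon(r_i+r_j)}\ne1$. So a small $\delta$ of the right sign improves on $\hat y_{\rm Bay}$. ∎

The normal cones at the vertices of a $j$-dimensional polytope partition $\mathbb R^j$. Call the polytope *improvable* if some finite polyhedral partition with the same labels agrees with this one outside a bounded set, and has less interface area in a large cube.

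**Lemma 5.4.** *If a balanced mixture has an improvable Delaunay face $F$ of dimension $j\ge2$, then $\hat y_{\rm Bay}$ is suboptimal by at least $c\,\varepsilon^{(j+1)/2}$ for all small $\varepsilon$, where $c>0$.*

*Proof.* Take a compact $(p-j)$-dimensional cube $U$ of points whose nearest means are exactly the vertices of $F$. Use coordinates $(u,z)$ along and orthogonal to $U$. Near $U$, the Bayes regions are the normal cones of $F$ in the variable $z$. The corresponding densities satisfy $f_i=f(u)(1+O(|z|))$ for a common $f>0$.

For $u\in U$, substitute the improving partition scaled by $\delta$, where $\varepsilon\le\delta\ll1$. The standard risk grows by $O(\delta^{j+1})$.

The difference $R_{\rm rob}-R_{\rm std}$ is the integral of the predicted class's density over the $\varepsilon$-neighborhood of the interfaces. In each slice, the volume of this neighborhood changes by $-2\varepsilon\delta^{j-1}\Delta+O(\varepsilon^2\delta^{j-2})$, where $\Delta>0$ is the area saved. Slices within $\varepsilon$ of $\partial U$ contribute $O(\varepsilon\delta^j)$. So the robust risk changes by
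$$-2\varepsilon\delta^{j-1}\Delta\int_Uf+O\big(\delta^{j+1}+\varepsilon\delta^j+\varepsilon^2\delta^{j-2}\big).$$
Take $\delta$ to be a small constant times $\sqrt\varepsilon$. ∎

**Lemma 5.5.** *Let $P$ be an inscribed polytope with no improvable face, counting $P$ itself. Then:*

*(P1) all edges have the same length, and all faces of dimension at most 3 are simplices;*

*(P2) every face containing its circumcenter in its relative interior has circumradius less than the edge length.*

*Proof.* A polygon other than an equilateral triangle has a normal cone of opening $2\beta<120^\circ$. Pin the points at distance 1 on its two rays. Move its apex a distance $s$ along the bisector, and let the two neighboring regions meet behind it. The length changes by $s(1-2\cos\beta)+O(s^2)<0$. So all 2-faces are equilateral triangles, and we may scale all edges to length 1.

Consider a face with interior circumcenter $0$, circumradius $R$ and vertices $x_i$. The set $K=\{z:z\cdot x_i\le1\ \forall i\}$ is bounded. Apply the divergence theorem to the constant field $x_i$ on the part of $K$ in the $i$th normal cone, and sum over $i$. This shows that the interfaces in $K$ have area $R\cdot{\rm area}(\partial K)$. Giving all of $K$ one label replaces them by $\partial K$ minus a facet. This is an improvement if $R\ge1$, which proves (P2).

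In a 3-face, the neighbors of each vertex form an equilateral polygon on a circle whose radius does not depend on the vertex. So the face is a regular tetrahedron, octahedron or icosahedron. The preceding construction improves the icosahedron, since $R=\sin72^\circ>11/12$.

For the octahedron $\{\pm e_i\}$, work in $[-1,1]^3$ and put $h=\max(|z_1|,|z_2|)$. Enlarge the regions of $\pm e_3$ to $\{\pm z_3>(h-s)_+/(1-s)\}$. The interface area becomes
$$4s^2+8(1+s)\sqrt{1+(1-s)^2}+4\sqrt2(1-s)=12\sqrt2-(3\sqrt2-4)s^2+O(s^3),$$
which is an improvement for small $s>0$. This proves (P1). ∎

The remaining step is purely geometric and is proved in Appendix A.

**Proposition 5.6.** *An inscribed polytope satisfying (P1) and (P2) is admissible, unless it has dimension between 5 and 8 and has a face similar to a Gosset polytope.*

Suppose that there is no tradeoff along a sequence $\varepsilon\downarrow0$. By Lemmas 5.3–5.5, the mixture is balanced and each cell satisfies (P1) and (P2). Proposition 5.6 now gives Theorem 5.1(b). ∎

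## 6 Conclusion

With many Gaussian classes, balance is necessary for the tradeoff to vanish but far from sufficient. The means must also form one of a few rigid configurations, and for those the Bayes classifier is exactly optimal on an interval of radii. We have not decided the mixtures with Gosset faces in dimensions five to eight. Doing so would begin with the question of whether the normal cones of $1_{21}$, $2_{21}$ and $3_{21}$ form area-minimizing partitions. The best radius in Theorem 4.1 is also open.

# Appendices

## A Proof of Proposition 5.6

Scale the edges to length $\sqrt2$. For a face $F$, let $c_F$ be its circumcenter and $\rho(F)$ its squared circumradius. Admissible faces contain $c_F$ and have $\rho\le1$. A face *covers* $F$ if it has $F$ as a facet. We use the standard fact that the faces covering $F$ generate the tangent cone at $F$. The *norm* of a lattice vector is its squared length.

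For vertices $x,y$, put $b(x,y)=|x-y|^2/2-1$. Since the vertices lie on a sphere, $b(x,\cdot)$ extends to an affine function. For $x\ne y$, write $x-y=\sum\lambda_w(w-y)$ over the neighbors $w$ of $y$, with $\lambda_w\ge0$. Applying $b(y,\cdot)$ and $b(x,\cdot)$ gives
$$\sum\lambda_w=b(x,y)+1,\qquad\frac{\sum\lambda_w\,b(x,w)}{\sum\lambda_w}=b(x,y)-1. \tag{7}$$
By iteration, the graph distance from $x$ to $y$ is at most $b(x,y)+1$. In particular, for distinct vertices,
$$b(x,y)=0\ \text{ if they are adjacent},\qquad b(x,y)\ge1\ \text{ otherwise}. \tag{8}$$
It follows that every clique $S$ spans a face, namely the zero set of $1+\sum_{u\in S}b(u,\cdot)$.

### A.1 Polytopes of small circumradius

**Lemma A.1.** *If an inscribed polytope $P$ satisfies (P1) and $\rho(P)<2$, then $b$ takes no value in $(1,2)$.*

*Proof.* Center $P$ at the origin, and lift each vertex to $\hat x=(x,\sqrt{2-\rho(P)})$. Then $\hat x\cdot\hat y=1-b(x,y)$. A combination of lifts whose coefficients have nonzero sum is nonzero.

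Suppose $b(x,y)=1+s$ with $s\in(0,1)$ minimal. Then the values of $b$ at distinct vertices lie in $\{0,1\}\cup[1+s,\infty)$. Let $M$ be the set of common neighbors of $x$ and $y$, and put $N=|M|+1$. For distinct $u,u'\in M$,
$$0\le|\hat x+\hat y-\hat u-\hat u'|^2=2\big(1-s-b(u,u')\big),$$
so $M$ is a clique.

For a vertex $w$, put $\beta_w=(b(u,w))_{u\in M}$ and $T_w=1+\sum_{u\in M}b(u,w)$. Let $w^\perp$ be the component of $\hat w$ orthogonal to the lifts of $M$. Their Gram matrix $I+J$ has inverse $I-J/N$, where $J$ is the all-ones matrix. Hence
$$w^\perp\cdot w'^\perp=T_wT_{w'}/N-\beta_w\cdot\beta_{w'}-b(w,w'). \tag{9}$$
Thus $x^\perp+y^\perp$ and $x^\perp-y^\perp$ are orthogonal, with squared lengths $4/N-2s$ and $4+2s$. The first equals $\hat x+\hat y-\frac2N\sum_M\hat u\ne0$. So $s<2/N$, and $M\cup\{x,y\}$ is affinely independent.

*Finding one more vertex.* The affine function
$$\Psi(w)=b(x,w)+b(y,w)-sT_w$$
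vanishes on $M\cup\{x,y\}$. If $|M|\le2$, the faces covering $M\cup\{y\}$ are simplices, and their extra vertices have $\Psi\ge1-s>0$. This would force $\Psi(x)>0$. So $|M|\ge3$ and $s<1/2$.

Fix a triangle $S\subset M$. We claim that some $w\notin M\cup\{x,y\}$ is adjacent to all of $S$ and has $\Psi(w)\le0$. If not, then $\Psi\ge0$ on $P$. In the face $\{\Psi=0\}$, the faces covering $S$ are obtained by adding one vertex of $(M\setminus S)\cup\{x,y\}$. By affine independence, $S\cup\{x\}$ and $S\cup\{y\}$ are then facets of a common 4-face.

In this 4-face, the common neighbors of two vertices of $S$ form an inscribed equilateral polygon. It is therefore a regular $l$-gon, in which $x$ and $y$ are two steps apart. So $2+s=4\cos^2(\pi/l)$, which is impossible for $0<s<1/2$. This proves the claim.

*Reaching a contradiction.* For this $w$, write
$$\beta=\beta_w,\quad T=T_w=1+t,\quad B=b(x,w)+b(y,w),\quad\Delta=b(x,w)-b(y,w).$$
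The vector $\beta$ has at most $N-4$ nonzero entries, and $1\le B\le sT<2T/N$. Hence $t>N/2-1$ and $N\ge5$. Bessel's inequality and (9) give
$$1+\frac{T^2}N-|\beta|^2\ \ge\ \frac{(2T/N-B)^2}{4/N-2s}+\frac{\Delta^2}{4+2s}\ \ge\ \frac T2\Big(\frac{2T}N-B\Big)+\frac{\Delta^2}5. \tag{10}$$

Suppose $B=1$. Then $\Delta^2=1$, and (10) says that $\sum_u\beta_u(\beta_u-\frac12)\le\frac{13}{10}$. So $\beta$ has at most two nonzero entries, and $t\le13/5$. In particular $s\ge1/T>1/4$. A single nonzero entry would exceed $3/2$ and violate the bound. With two, $N\ge6$ and $t>2$, so one entry exceeds $5/4$. The sum then exceeds $\frac12+\frac{15}{16}$, again violating the bound.

Suppose $B>1$. Then $B\ge1+s$, so $t\ge1/s>N/2$. The left side of (10) is at most
$$f(t)=1+\frac{(1+t)^2}N-\max\Big(t,\frac{t^2}{N-4}\Big).$$
This function is convex for $t\le N-4$ and decreasing afterwards. For $N\le8$, $f(N/2)=1+\frac1N-\frac4{N-4}$. For $N\ge8$, $f(N/2)=2+\frac1N-\frac N4$ and $f(N-4)=\frac9N-1$. All these values are at most $1/8$, so $\Delta^2\le5/8$. Both terms of $B$ are therefore nonzero, which gives $B\ge2$ and $t>N-1$. But then $f(t)\le f(N-1)<0$, contradicting (10). ∎

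We use the following classical facts [16, Chapter 4]. An irreducible integral lattice $\Lambda$ generated by vectors of norm 2 is $A_j$, $D_j$, $E_6$, $E_7$ or $E_8$. The nonzero vectors of norm less than 2 in a coset of $\Lambda$ in its dual $\Lambda^*$, if there are any, are as follows.

- For $A_j$: a translate of the 0/1 vectors with a fixed number of ones.
- For $D_j$: the vectors $\pm e_i$, or the vectors $(\pm\frac12,\dots,\pm\frac12)$ of one sign parity. The latter form a demicube, which is a cross-polytope for $j=4$.
- For $E_6$ and $E_7$: the vertices of $2_{21}$ and $3_{21}$, of norms $4/3$ and $3/2$.
- For $E_8$: none.

**Lemma A.2.** *Under the assumptions of Lemma A.1, the edge vectors at a vertex have nonnegative inner products and generate an irreducible root lattice $\Lambda(P)$. The vertices of $P-c_P$ lie in one coset of $\Lambda(P)$ in its dual. Either $P$ is admissible, or it is* exceptional, *meaning that $(\Lambda(P),\rho(P))$ is one of*
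$$(D_5,\tfrac54),\quad(D_6,\tfrac32),\quad(D_7,\tfrac74),\quad(E_6,\tfrac43),\quad(E_7,\tfrac32).$$

*Proof.* If $x\ne y$ have a common neighbor $u$, then $0<|\hat x+\hat y-\hat u|^2=4-2b(x,y)$. So $b(x,y)\in\{0,1\}$ by Lemma A.1. Distinct edge vectors at $u$ therefore have inner product 0 or 1, and they generate a root lattice $\Lambda_u$. It is irreducible because these edges are connected through triangles.

If $b(x,y)=1$, then (7) puts the midpoint of $x$ and $y$ in the convex hull of their common neighbors. Seen from the midpoint, these neighbors are unit vectors, pairwise orthogonal or opposite by (8). So two of them satisfy $u+u'=x+y$, and $y-x\in\Lambda_x$. It follows that $\Lambda_w\subset\Lambda_x$ for every neighbor $w$ of $x$, so all these lattices coincide. Since $(x-c_P)\cdot(x-w)=1$ for each neighbor $w$, the vector $x-c_P$ lies in the dual lattice.

In type $A$, two vertices with $b=1$ would differ in four coordinates. Fixing the other coordinates would give a face of dimension at most 3 containing both, contrary to (P1). So $P$ is a simplex. If the vertices are among the $\pm e_i$, their $m$ antipodal pairs span a face of dimension $m$, so $m=0$ or $m\ge4$. The remaining cases are the exceptional ones. ∎

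### A.2 The general case

Let $P$ satisfy (P1) and (P2), and suppose that it is not admissible. Its circumcenter may lie outside it. Place the origin at the point of $P$ nearest to $c_P$, and let $F=\{z\in P:z\cdot c_P=0\}$. This face contains its circumcenter $0$. With $r=\rho(F)$, every vertex $w\notin F$ has $|w|^2<r$. Applying (P2) to the face with $0$ in its relative interior gives $r<2$.

For any $w$, some vertex $u\in F$ has $w\cdot u\ge0$. If $r\le1$, a vertex outside $F$ would thus be at distance less than $\sqrt2$ from a vertex of $F$. Then $P=F$ would be admissible by Lemma A.2. So $r>1$, and $F$ is exceptional.

**A Gosset face.** Apply the preceding argument to a minimal non-admissible face $G$. It shows that $G$ is exceptional and has its circumcenter in its relative interior. Let $\Omega$ be the full set of short coset vectors containing its vertices.

Each facet $H$ of $G$ is admissible. A point $w\in\Omega$ strictly beyond $H$ would satisfy $|w-c_H|^2<\rho(H)\le1$. Since $c_H\in H$, it would be at distance less than $\sqrt2$ from a vertex of $H$, which is impossible in a root lattice. Hence $G=\operatorname{conv}\Omega$. The demicubes of dimensions 6 and 7 have $1_{21}$ as a proper face, so $G$ is a Gosset polytope.

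**Vertices outside $F$.** It remains to show that $\dim P\le8$. Write a vertex $w\notin F$ as $\xi+\zeta$, with $\xi\in\operatorname{span}F$ and $\zeta\ne0$ orthogonal to $F$. On $F$,
$$b(w,z)=\bar b-\xi\cdot z,\qquad\bar b=\tfrac12(|w|^2+r)-1<r-1<1 .$$
By (8), the neighbors of $w$ in $F$ span a nonempty face $Z$.

We first show that $Z$ is exceptional. Fix a vertex $u\in Z$, and write $u=\sum\lambda_{u'}(u-u')$ over its neighbors in $F$, with $\lambda_{u'}\ge0$. Pairing with $u$ gives $\sum\lambda_{u'}=r$. Let $u_Z$ be the part of the sum with $u'\in Z$, and let $s$ be its total weight. Edges at $u$ have nonnegative inner products, so
$$|u_Z|^2\le u\cdot u_Z=s=(u-c_Z)\cdot u_Z\le\sqrt{\rho(Z)}\,|u_Z| .$$
Hence $s\le\rho(Z)$. Every other edge has $\xi\cdot(u-u')\ge1$, so $\bar b=\xi\cdot u\ge r-\rho(Z)$. Thus $\rho(Z)>1$, as claimed.

Suppose $Z\ne F$, and let $Z'\subset F$ cover $Z$. Choose a vertex $y\in Z'\setminus Z$ adjacent to both ends of an edge of $Z$ at $u$. Let $y_0$ be the projection of $y-c_Z$ onto the directions of $Z$, and let $h$ be the height of $y$ above $Z$. Both $y_0$ and $y_1=y_0-(u-c_Z)$ lie in $\Lambda(Z)^*$ and have norm less than 2. Also $y_1\ne0$ and $|y_1|^2=2-h^2$. Since $w$ projects to $c_Z$ and is not in the affine hull of $Z'$,
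$$4\le|w-y|^2<|y_0|^2+\Big(h+\sqrt{2-\rho(Z)}\Big)^2 .$$

For $\Lambda(Z)=E_6$, the right side is at most 4. So $\Lambda(Z)=D_j$ with $j\in\{5,6\}$. If $y_1$ had half-integer entries, then $|y_0|\le1$ and the right side would be at most $9-j\le4$. So $|y_1|=h=1$ and $|y_0|^2=j/4$. Therefore $c_{Z'}$ has height $1/2$ above $Z$, and
$$\rho(Z')=(j+1)/4,\qquad b(w,c_{Z'})\ge1/2 .$$

If $Z$ had codimension 2 in $F$, it would lie in two facets $Z',Z''$ with $\rho=3/2$. For $r=3/2$, both would have circumcenter $0$ and so would coincide. For $r=7/4$, the points $c_Z,c_{Z'},0,c_{Z''}$ would form a square, giving $\bar b\ge1$. So $Z'=F$. Then $\frac12\le\bar b<r-1$, which forces $r=7/4$ and $\Lambda(Z)=D_6$.

**Counting dimensions.** Suppose $r\le3/2$. Then every vertex $w\notin F$ has $Z=F$, so $\xi=0$ and $|w|^2=2-r<1$. By (8), these vertices are pairwise adjacent. If there are $l\ge1$ of them, their sum is nonzero and has squared length $l-l^2(r-1)$. Thus $l<1/(r-1)$, and the list in Lemma A.2 gives $\dim P\le\dim F+l\le8$.

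Suppose $r=7/4$, and fix a vertex $u\in F$. A root sublattice $D_6\subset D_7$ lies in a coordinate hyperplane. So every neighbor $w\notin F$ of $u$ has $\xi=\gamma e$, where $e$ is a signed coordinate vector with $u\cdot e=\frac12$, and $\gamma=0$ or $\gamma\ge1$. From $|w-u|^2=2$ we get $|\zeta|^2=\frac14+\gamma-\gamma^2$. Hence $|\zeta|\le\frac12$, $|\zeta|\le\frac32-\gamma$ and $\gamma<1.21$.

If $\dim P\ge9$, two such neighbors $w,w'$ have linearly independent $\zeta,\zeta'$. There are three cases.

- If $\xi,\xi'$ are nonzero and orthogonal, then $2<|w-w'|^2<4$.
- If exactly one is nonzero, say $\xi$, then $|w-w'|^2<\gamma^2+(\frac12+|\zeta|)^2=\frac12+\gamma+|\zeta|\le2$.
- Otherwise $|w-w'|^2<0.21^2+1$.

Each case contradicts (8), so $\dim P\le8$. ∎

## B Proof of Corollary 5.2

For $d=1$ the cells are segments, and for $d=2$ admissible cells are equilateral triangles. This gives the first two cases. Let $d\ge3$. The dihedral angles around a ridge (a face of codimension two) sum to $2\pi$ if the ridge is interior to the convex hull, and to at most $\pi$ otherwise.

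A regular simplex has dihedral angle $\alpha=\arccos(1/d)$, which exceeds $\pi/3$ and does not divide $2\pi$. If all cells are simplices, each ridge therefore lies in at most two cells. Any two facets of a simplex share a ridge, so each cell has at most one neighbor. We obtain a simplex or a bipyramid. Conversely, the bipyramid is convex and its two simplices have empty circumspheres.

Now let $P$ be a cell with a cross face, so that $d\ge4$. Its non-simplex facets contain the cross face, which determines the circumsphere of any admissible cell containing it. So these facets are not shared with other cells. Two adjacent simplex facets of $P$ meet at angle $\theta=\arccos(2/d-1)$. A simplex facet meets a non-simplex facet at angle $\theta/2$, and this occurs only for $d\ge5$.

Suppose a simplex facet of $P$ is shared. Each ridge between it and another simplex facet of $P$ has total angle greater than $\pi$, and so is interior. All facets at this ridge are then shared. Thus $i\theta+j\alpha=2\pi$ for some integers $i\ge1$ and $j\ge0$.

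Both angles increase with $d$, and they satisfy $120^\circ\le\theta<180^\circ$ and $75^\circ<\alpha<90^\circ$. The only candidates are therefore $3\theta$, $2\theta+\alpha$ and $\theta+3\alpha$. The first equals $2\pi$ only for $d=4$, and the second only for $d=8$. The third passes $2\pi$ strictly between $d=4$ and $d=5$. For $d=4$, the argument propagates, so that every facet of every cross-polytope cell is shared with another such cell. This is impossible in a finite subdivision. Hence $P$ is the only cell when $d\ne8$.

Finally, the roots of $E_8$ are the vertices of the polytope $4_{21}$. Its circumradius equals its edge length, and its facets are regular simplices and seven-dimensional cross-polytopes [17]. When the origin is added, the Delaunay cells are the pyramids from the origin over these facets. They are admissible, with $m=0$ or $m=7$. ∎
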